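# Bursts of Detections under FDR Control in Reconfigurable Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SHEREF procedure of Lee, Chen and Li controls the false discovery rate (FDR) at every time in a sensor network whose membership can change. We ask how its detections are spread over time when detected sensors are deactivated. If changes occur at a steady rate, do detections? For weak signals they do not. Under arbitrary dependence and arbitrary change points, the fraction of times at which anything is detected is essentially bounded by a Rényi divergence of one observation, however large the network is. For a Gaussian mean shift of $\mu$ standard deviations the bound is $4.33\mu^2$, and this order is attained as $\mu\to0$. When Gaussian changes arrive at a constant rate, we prove a sharp transition at an explicit value $\mu_*\approx1.532$. Above it, a network started in equilibrium stays there. Below it, every stretch of steady detection ends within a time logarithmic in the network size. We also give a modified procedure that spreads its announcements evenly and retains FDR control at every time.

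## I. Introduction

The classical procedures for sequential change detection compare a likelihood ratio statistic with a threshold [1]–[3]. When they are run separately on many independent sensors, the alarms are independent. A steady flow of changes then produces a steady flow of alarms.

Procedures that control a compound risk couple the sensors. Gandy and Lau [4] apply the Benjamini–Hochberg rule to CUSUM p-values at each time. Bayesian procedures that deactivate detected streams are studied in [5], [6]. Dandapanthula and Ramdas [7] combine e-detectors with the e-BH rule of [8], and prove error and delay bounds for a fixed collection of streams. Lee, Chen and Li [9] allow sensors to be deactivated and added. Their procedure, SHEREF, applies e-BH to normalized Shiryaev–Roberts statistics and controls the FDR at every time under general dependence. A recent survey is [10].

These works study error rates and delays. To our knowledge, none describes the pattern of detections in time, although this pattern determines how often the network is reconfigured and how many sensors need attention at once. A step-up rule with deactivation contains two feedback effects. Each detection lowers the current threshold for the other sensors. Each deactivation removes a sensor that would have lowered the next threshold. We show that these effects can synchronize independent sensors. Our contributions are the following.

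1. *A universal bound on the number of alarm times.* Every nonempty detection set, whatever its size, at least halves a quadratic potential of the e-values. This yields a finite-sample bound that does not involve the number of sensors.
2. *A matching lower bound.* In a Gaussian network with a constant rate of changes, the bound has the correct order for weak signals.
3. *A sharp phase transition.* In the same network, steady detection persists if $\mu>\mu_*$ and breaks down if $\mu<\mu_*$. Both statements are proved for the random network itself.
4. *A paced procedure.* FDR control at every time does not force bursts. They can be smoothed at the cost of a bounded extra delay.

The mechanism resembles synchronization in integrate-and-fire networks [11]–[13], although the results on those models do not apply to a step-up rule. The idea that noise expels a process from an unstable equilibrium is familiar from [14]. Our limit calculation uses the method of nonlinear renewal theory [15].

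Section II describes the models and Section III the procedures. Section IV states the results, Section V gives examples, and Section VI lists open questions. All proofs are in the appendices.

## II. Problem Setup

### A. Reconfigurable Sensor Networks

We use the framework of [9]. At time $t$, a controller chooses a set $A_t$ of active sensors, and $X_{k,t}$ is observed for $k\in A_t$. The history up to time $t$, including any randomization, is $\mathcal F_t$. A procedure then selects a detection set $D_{t+1}\subset A_t$. Sensor $k$ has a deterministic, unknown change point $\tau_k\in\{0,1,\dots,\infty\}$.

**Assumption II.1.** We have $|A_t|\le K$ for all $t$. Given $\mathcal F_{t-1}$ and $A_t$, the observation $X_{k,t}$ has density $f_{0,k,t}$ if $t\le\tau_k$ and $f_{1,k,t}$ otherwise. These densities are known and may depend on the history, and $f_{1,k,t}$ vanishes wherever $f_{0,k,t}$ does.

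Nothing is assumed about the joint law of simultaneous observations.

**Assumption II.2.** A detected sensor is deactivated at once, and a deactivated sensor does not return.

The controller remains free to add sensors and to remove undetected ones. A repaired sensor may re-enter under a new index.

### B. The Constant-Rate Model

For exact results we use a network with perfectly regular input. At each time $1,\dots,T$, exactly $n$ new sensors are activated, and each stays active until it is detected. Thus we may take $K=nT$. All observations are independent. The first $\ell$ observations of each sensor are $N(0,1)$, and the later ones are $N(\mu,1)$.

The parameters $\ell\ge0$ and $\mu>0$ and the FDR level $\alpha\in(0,1)$ are fixed. Limits in this model are taken as
$$T\to\infty,\qquad n\ge T^8,\qquad \log n=o(T).$$
We have not tried to optimize the exponent 8.

Put $I=\mu^2/2$. A post-change log-likelihood ratio is distributed as $Z\sim N(I,2I)$. Let $\Sigma_i=Z_1+\dots+Z_i$ be the random walk with these increments.

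### C. Alarm Times and Steadiness

Let $R_t=|D_{t+1}|$. We call $t$ an *alarm time* if $R_t\ge1$, and write
$$N_T=\sum_{t=1}^T1_{(R_t\ge1)}.$$
In the constant-rate model, a procedure is *steady* if $\max_{T/2<t\le T}|R_t/n-1|\to0$ in probability.

For a set announced at time $t$, the false discovery proportion (FDP) is the fraction of its members with $\tau_k\ge t$, taken as zero for the empty set. Its expectation is $\mathrm{FDR}_t$.

## III. Methods

### A. The SHEREF Procedure

Let $L_{k,t}=f_{1,k,t}(X_{k,t})/f_{0,k,t}(X_{k,t})$. We use the recursive form of the statistic given in the appendix of [9]. Set $S_{k,0}=0$ and
$$S_{k,t}=\begin{cases}L_{k,t}(1+S_{k,t-1}),&k\in A_t,\\ S_{k,t-1},&k\notin A_t,\end{cases}\qquad E_{k,t}=S_{k,t}/t.$$
Let $E_{(j,t)}$ be the $j$-th largest e-value among the active sensors. SHEREF detects the $R_t$ sensors with the largest e-values, where
$$R_t=\max\{j:E_{(j,t)}\ge K/(\alpha j)\},\qquad \max\emptyset=0.\tag{1}$$
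It satisfies $\mathrm{FDR}_t\le\alpha$ for all $t$ [9].

In the constant-rate model we consider two starts. Under the *cold start*, SHEREF runs from time 1. Under the *warm start*, sensors are detected at times $t\le T/2$ when $E_{k,t}\ge K/(\alpha n)$, and SHEREF takes over afterwards. The warm-up threshold is the one that (1) would use if it detected $n$ sensors per step. For every $\mu$, it yields $R_t/n\to1$ after an initial transient (Lemma B.3). The warm start therefore hands SHEREF a network in equilibrium.

### B. A Paced Procedure

Fix an integer $w\ge1$. *Paced SHEREF* performs the following steps at each time $t$.

1. Apply (1) to $S_{k,t}/(t+w-1)$, $k\in A_t$, and deactivate the selected sensors.
2. Split the selected set uniformly at random into $w$ parts whose sizes differ by at most one. Schedule these parts for times $t,\dots,t+w-1$.
3. Announce all sensors scheduled for time $t$.

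We write $\widetilde R_t$ for the number announced. The FDR of this procedure refers to the announced sets. The controller may react to the announcements.

## IV. Theoretical Results

Our first result holds for every network size.

**Theorem IV.1.** *Suppose Assumptions II.1 and II.2 hold. Let $p>1$, and suppose that $\int f_{1,k,t}^{\,p+1}f_{0,k,t}^{-p}\le m_p$ almost surely for all $t$ and $k\in A_t$. Then SHEREF satisfies*
$$\mathbf E\big[p^{N_T}\big]\le m_p^T\,(eT)^{(p-1)\alpha^p}.$$
*In particular, $\mathbf E[N_T]\le T\log_2m_2+\alpha^2\log_2(eT)$, and $N_T$ exceeds this bound by more than $x$ with probability at most $2^{-x}$.*

*Proof.* See Appendix A.

The quantity $p^{-1}\log m_p$ bounds the Rényi divergence of order $p+1$ for one observation of one sensor. When it is small, SHEREF is silent at most times, even if many sensors change at every step.

The next theorem shows that the order of the bound is correct. Let $\bar r>1$ solve
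$$\bar r-\log\bar r=1+\mathbf E[Z_+].$$
Note that $\bar r\to1$ as $\mu\to0$.

**Theorem IV.2.** *In the constant-rate model with the cold start,*
$$\frac I{\bar r}-o_P(1)\le\frac{N_T}T\le\frac{6I}{\log2}+o_P(1).$$

*Proof.* See Appendix A.

For weak signals, the average alarm thus contains the changes of order $1/I$ time steps.

We next locate the signal strength at which steady detection becomes sustainable. With $\Phi$ the standard normal distribution function, define
$$\Gamma(\mu)=\frac\mu2\exp\Bigg\{\sum_{i\ \mathrm{odd}}\frac1i\,\Phi\Big(-\frac{\mu\sqrt i}2\Big)\Bigg\}.$$
By Lemma B.5, the equation $\Gamma(\mu)=1$ has a unique root $\mu_*$. Numerically, $\mu_*\approx1.532$.

**Theorem IV.3.** *In the constant-rate model, the following statements hold.*

1. *If $\mu<\mu_*$, there are constants $\epsilon>0$ and $C<\infty$ with the following property under either start. With probability tending to one, every run of $\lceil C\log n\rceil$ consecutive times in $(T/2,T]$ contains a time $t$ with $|R_t/n-1|>\epsilon$.*
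2. *If $\mu>\mu_*$, SHEREF is steady under the warm start.*
3. *If $\mu\ge\sqrt6$, SHEREF is steady under the cold start as well.*

*Proof.* See Appendix A.

To see where $\mu_*$ comes from, introduce the ladder epoch, its law and the mean ladder height:
$$\sigma=\min\{i\ge1:\Sigma_i>0\},\qquad\lambda_i=P(\sigma=i),\qquad H=\mathbf E[\Sigma_\sigma].$$
A sensor that barely escapes detection is detected $\sigma$ steps later. As a result, small deviations $\varepsilon_t$ of the log threshold obey, to first order,
$$(H-1)\varepsilon_t+\sum_{i\ge1}\lambda_i\varepsilon_{t-i}=0.$$
At $\mu=\mu_*$ we have $H=2P(\sigma\text{ is odd})$, and this equation has the undamped solution $(-1)^t$.

The last theorem shows that bursts can be removed without losing the FDR guarantee.

**Theorem IV.4.** *Under Assumptions II.1 and II.2, paced SHEREF satisfies $\mathrm{FDR}_t\le\alpha$ for all $t$. In the constant-rate model, with $w$ fixed and the procedure run from time 1,*
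$$\max_{T/2<t\le T}\Big|\frac{\widetilde R_t}n-1\Big|\le\frac{2+\log\bar r}{wI}+o_P(1).$$

*Proof.* See Appendix A.

For weak signals, a relative fluctuation of $\epsilon$ is therefore obtained by holding each sensor for $O(1/(\epsilon I))$ steps. This cost does not depend on $K$, $T$ or $\alpha$.

## V. Examples

**Example V.1 (Dependent Gaussian observations).** Suppose that, given the past, each observation is normal with variance one, and that its pre- and post-change conditional means differ by at most $\mu$. The means may depend on the past, and the sensors may be arbitrarily correlated. Then we may take $m_2=e^{3\mu^2}$, so
$$\mathbf E[N_T]\le4.33\mu^2T+\alpha^2\log_2(eT).$$
For $\mu=\alpha=0.1$, fewer than 44 of the first 1000 times are alarm times in expectation. This holds for every $K$, every choice of change points and every replacement policy.

**Example V.2 (Frequent sampling).** Let each sensor record a Brownian motion on $[0,1]$ that acquires drift $\vartheta$, and sample it at spacing $1/T$, with change points on the sampling grid. Then $\mu=\vartheta/\sqrt T$, and
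$$\mathbf E[N_T]\le4.33\vartheta^2+\alpha^2\log_2(eT).$$
Doubling the sampling frequency adds only $\alpha^2$ to the bound.

**Example V.3 (Moderate and strong signals).** In the constant-rate model, a shift of $1$ or $1.5$ standard deviations is too weak for steady detection, even from equilibrium. A shift of $3$ gives steady detection from either start. The mean-shift simulation in [9] uses a different network, with standardized shifts above $\sqrt6$.

## VI. Conclusion

A step-up rule combined with deactivation can turn a regular flow of changes into bursts of detections. We bounded the number of alarm times in general, found the critical signal strength in a Gaussian model, and gave a paced procedure with the same FDR guarantee.

Three questions remain. First, we have not determined the behaviour under the cold start for $\mu_*\le\mu<\sqrt6$, or under the warm start at $\mu_*$. Second, Theorem IV.2 leaves a gap in the constant. We conjecture that as $\mu\to0$ the bursts become periodic with period about $0.546/I$, where $0.546$ is the value of $I$ at which $H=1$. Third, Theorem IV.1 extends to bounded boosting factors, as noted after its proof, but the boosting factors of [9] need not be bounded.

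## Appendix A. Proofs of the Results in Section IV

### Proof of Theorem IV.1

Put $\kappa=\alpha^{-p}/(p-1)$, $U_0=0$, and
$$V_t=\frac1K\sum_{k\in A_t}E_{k,t}^p,\qquad U_t=\frac1K\sum_{k\in A_t\setminus D_{t+1}}E_{k,t}^p.$$
Suppose $R=R_t\ge1$. By (1), each detected e-value is at least $K/(\alpha R)$, and $E_{(j,t)}<K/(\alpha j)$ for $j>R$. Hence
$$V_t-U_t\ge\alpha^{-p}(K/R)^{p-1},\qquad U_t\le\alpha^{-p}K^{p-1}\int_R^Kx^{-p}\,dx=\kappa\{(K/R)^{p-1}-1\}.$$
Thus $V_t-U_t\ge(p-1)(\kappa+U_t)$. At every time, therefore,
$$p^{1_{(R_t\ge1)}}(\kappa+U_t)\le\kappa+V_t.\tag{2}$$

The conditional mean of $L_{k,t}^p$ is at most $m_p$ after the change. Before the change it equals $\int f_{1,k,t}L_{k,t}^{p-1}$, which is at most $m_p^{(p-1)/p}\le m_p$ by Jensen's inequality and $m_p\ge1$. With $E_{k,0}=0$, convexity gives, for $k\in A_t$,
$$E_{k,t}^p=L_{k,t}^p\Big\{\frac1t+\frac{t-1}tE_{k,t-1}\Big\}^p\le L_{k,t}^p\Big(\frac1t+E_{k,t-1}^p\Big).$$
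By Assumption II.2, each $k\in A_t$ either belongs to $A_{t-1}\setminus D_t$ or has $E_{k,t-1}=0$. Hence
$$\mathbf E[\kappa+V_t\mid\mathcal F_{t-1},A_t]\le m_p\Big(1+\frac1{\kappa t}\Big)(\kappa+U_{t-1}).$$
Combining this with (2) and iterating gives
$$\kappa\,\mathbf E[p^{N_T}]\le\mathbf E[p^{N_T}(\kappa+U_T)]\le\kappa\, m_p^T(eT)^{1/\kappa}.$$
The remaining claims follow from the inequalities of Jensen and Markov with $p=2$. ∎

If the e-values are multiplied by factors in $[1,B]$ before (1) is applied, the lower bound on $V_t-U_t$ loses a factor $B^p$ and nothing else changes. The same bound then holds for $\mathbf E[\{1+(p-1)B^{-p}\}^{N_T}]$.

### Notation for the constant-rate model

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $T$. We take $w=1$ for SHEREF. A *step-up time* is a time at which (1) is used.

Continue the recursion of each sensor up to time $T$, ignoring its detection. This gives independent paths. Define the *position* of sensor $k$ by
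$$x_{k,t}=\log S_{k,t}-b_t,\qquad b_t=\log\{IT(t+w-1)/\alpha\}.$$
The position is $-\infty$ before activation. Sensors activated at the same time form a *cohort*.

A *barrier* is a sequence $\mathbf h=(h_t)$ with values in $(-\infty,\infty]$. Put
$$G_t(x;\mathbf h)=\frac In\#\{k:x_{k,u}<h_u\text{ for all }u<t,\ x_{k,t}\ge x\},$$
and let $\bar G_t(x;\mathbf h)$ be its expectation for nonrandom $x$ and $\mathbf h$.

Write $r_t=IR_t/n$ and $h_*=-\log I$. The *realized barrier* has $h_t=-\log r_t$ at step-up times and $h_t=h_*$ at warm-up times. A sensor is detected when it first reaches this barrier, so $r_t=G_t(h_t;\mathbf h)$. At step-up times, $R_t/n=e^{h_*-h_t}$ and
$$G_t(h_t;\mathbf h)=e^{-h_t},\qquad G_t(x;\mathbf h)<e^{-x}\quad\text{for }x<h_t.\tag{3}$$
Indeed, if $G_t(x;\mathbf h)\ge e^{-x}$, then $j=nG_t(x;\mathbf h)/I$ satisfies the inequality in (1), and so $h_t\le x$.

For $n$ i.i.d. points and a class of sets of VC dimension $v$, the expected uniform deviation of the empirical measure is at most $C\sqrt{v/n}$ [17, Thm. 8.3.23]. Boxes in $T$ dimensions have $v\le2T$. Summing over the $T$ cohorts and using $n\ge T^8$, we see that
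$$\Omega_T=\Big\{\sup_{t,x,\mathbf h}|G_t(x;\mathbf h)-\bar G_t(x;\mathbf h)|\le1/T\Big\}$$
has probability tending to one. On $\Omega_T$, the realized barrier is bounded below by a constant $-C_0$ (Lemma B.1).

Take outcomes in $\Omega_T$ and times $t=t_T\in[\sqrt T,T]$. Along a subsequence, $h_{t+j}\to\eta_j\in[-C_0,\infty]$ for every $j\le0$, and each $t+j$ is eventually always a step-up time or always a warm-up time. We call $(\eta_j)_{j\le0}$ a *limit barrier*, and put
$$Y_j=\inf_{i\ge1}(\eta_{j-i}+\Sigma_i),\qquad g_j(x)=\mathbf E(Y_j-x)_+.$$
Lemma B.3 shows that $g_j$ is finite, that $r_{t+j}\to e^{-\eta_j}$, and that
$$g_j(\eta_j)=e^{-\eta_j}\quad\text{for all }j\le0,\tag{4}$$
$$g_j(x)\le e^{-x}\quad\text{for }x<\eta_j,\text{ if }t+j\text{ is a step-up time}.\tag{5}$$
Both sides of (4) are zero if $\eta_j=\infty$.

Finally, let
$$Y=\inf_{i\ge1}\Sigma_i,\qquad\gamma(x)=\mathbf E(Y-x)_+,\qquad\chi(z)=H-1+\sum_{i\ge1}\lambda_iz^i.$$
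Their properties are collected in Lemmas B.4 and B.5.

### Proof of Theorem IV.2

The upper bound follows from Theorem IV.1, since $m_2=e^{6I}$.

For the lower bound, consider a limit barrier and put $\widetilde Y_j=Y_j\wedge\eta_j$. Splitting off the first increment shows that $Y_j$ has the law of $\widetilde Y_{j-1}+Z$, with independent summands. Also $\mathbf E(\widetilde Y_j)_+\le1$. This is trivial if $\eta_j\le0$, and otherwise it follows from (5) at $x=0$. If $r=e^{-\eta_j}\ge1$, then (4) gives
$$r=\mathbf E(\widetilde Y_{j-1}+Z+\log r)_+\le1+\mathbf E[Z_+]+\log r.$$
Hence every limit barrier under the cold start satisfies
$$e^{-\eta_j}\le\bar r.\tag{6}$$
Consequently $\max_{t\ge\sqrt T}r_t\le\bar r+o(1)$ on $\Omega_T$, while the earlier $r_t$ sum to $O(\sqrt T)$.

By (3), at most $n/I$ sensors remain undetected at time $T$ with a nonnegative position. By (10) below, the expected number of sensors with a negative position at time $T$ is $O(n\log T)$. Thus $\sum_{t\le T}r_t=(1-o_P(1))IT$, and the lower bound follows. ∎

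### Proof of Theorem IV.3

**Part 1.** We show that a long steady stretch confines a certain binomial count to a range much narrower than its standard deviation.

By Lemma B.5, $\chi$ has a zero in $(-1,1)$. Let $\omega$ and $\varrho$ be given by Lemma B.7, and put $m=\lceil\log n/\log(1/\varrho)\rceil$. A small $\epsilon\in(0,1/2)$ is chosen below. Fix $t_0$ with $T/2+1/\epsilon<t_0\le T-m$. Call a barrier *flat* if it is bounded below by $-C_0$ and
$$|h_u-h_*|\le\epsilon\qquad\text{for }t_0-1/\epsilon\le u\le t_0+m.$$
It suffices to show that, with probability tending to one, the realized barrier is flat for no $t_0$.

*Step 1: Concentration.* Write $Q_t(\mathbf h)=G_t(h_t;\mathbf h)$, with mean $\bar Q_t(\mathbf h)$. Realized barriers take values in the grid $\{-\log(Ij/n):0\le j\le K\}$. Let $\mathbf h,\mathbf h'$ be flat grid barriers that agree before $t_0$. For $t_0\le t\le t_0+m$, put $s_t=\max_{t_0\le u\le t}|h_u'-h_u|$.

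The variable $(n/I)\{Q_t(\mathbf h')-Q_t(\mathbf h)\}$ is a sum of independent terms with values in $\{-1,0,1\}$. A term is nonzero only if its sensor lies between $h_u$ and $h_u'$ at some time $u\le t$. The occupation density is bounded (Appendix B), so the variance is at most $CnTs_t$.

There are at most $T^2(K+1)^{2T}$ choices of $(t_0,t,\mathbf h,\mathbf h')$. Bernstein's inequality and a union bound give an event $\Omega_T'\subset\Omega_T$, of probability tending to one, on which all of these choices satisfy
$$\big|Q_t(\mathbf h')-Q_t(\mathbf h)-\bar Q_t(\mathbf h')+\bar Q_t(\mathbf h)\big|\le C\big(\sqrt{s_t\beta}+\beta\big),\qquad\beta=\frac{T^2\log n}n.\tag{7}$$

*Step 2: A binomial count.* For $j\in\{0,1\}$, call a sensor a *$j$-jumper* if its position is below $-C_0$ at all times before $t_0+j$ and above $h_*+1$ at time $t_0+j$.

Apply Lemma B.2 to the constant barrier $-C_0$. It shows that, uniformly in $t_0$, at least $cn$ sensors in expectation stay below $-C_0$ before time $t_0-1$ and lie in $[-C_0-1,-C_0)$ at that time. Since the increments are Gaussian, such a sensor becomes a jumper of either given type with probability at least $c$. Hence there is a cohort in which each type has probability at least $c/T$.

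Let $\mathcal J$ be the set of jumpers in this cohort, and let $M$ be the number of its 0-jumpers. Condition on $\mathcal J$ and on the paths of all sensors outside $\mathcal J$. Then $M$ is binomial. Except on an event of probability $e^{-cn/T}$, the size of $\mathcal J$ is at least half its mean, and the conditional variance of $M$ is at least $cn/T$. In that case each value of $M$ has conditional probability at most $C\sqrt{T/n}$.

*Step 3: Comparison of two outcomes.* Take two outcomes in $\Omega_T'$ with the same conditioning data. Suppose that their realized barriers $\mathbf h,\mathbf h'$ are both flat, and let $M,M'$ be their counts.

The barriers agree before $t_0$, by induction on time. Indeed, at a step-up time $u<t_0$, the value $h_u$ is the smallest $x\ge-C_0$ with $G_u(x;\mathbf h)\ge e^{-x}$, or $\infty$ if there is none. Jumpers do not contribute to these counts.

Every $j$-jumper first reaches any flat barrier at time $t_0+j$. Evaluating $Q_t$ on the first outcome, we get, for $t=t_0+j$ and $0\le j\le m$,
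$$Q_t(\mathbf h)=e^{-h_t},\qquad Q_t(\mathbf h')=e^{-h_t'}+\frac In(M-M')\big(1_{(j=0)}-1_{(j=1)}\big).$$
Put $d_j=h'_{t_0+j}-h_{t_0+j}$ and $\theta=H(M-M')/n$. We have $e^{-h_t'}-e^{-h_t}=-Id_j\{1+O(\epsilon)\}$. Lemma B.6, applied one coordinate at a time, gives
$$\Big|\bar Q_t(\mathbf h')-\bar Q_t(\mathbf h)-\frac IH\Big(\sum_{i=1}^j\lambda_id_{j-i}-d_j\Big)\Big|\le\delta s_t,$$
where $\delta$ is as small as we wish if $\epsilon$ is small and $T$ is large. Combine these facts with (7) and with $\sqrt{s_t\beta}\le\delta s_t+\beta/\delta$. For suitable fixed $\delta$ and $\epsilon$ we obtain
$$\Big|(H-1)d_j+\sum_{i=1}^j\lambda_id_{j-i}-\theta\big(1_{(j=0)}-1_{(j=1)}\big)\Big|\le\omega\max_{i\le j}|d_i|+C\beta.$$
Lemma B.7 now yields $|M-M'|\le Cn(\beta+\varrho^m)\le CT^2\log n$.

Thus, given the conditioning data, at most $CT^2\log n$ values of $M$ are compatible with $\Omega_T'$ and a flat realized barrier. Summing over $t_0$ bounds the probability of interest by
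$$1-P(\Omega_T')+CT^{7/2}n^{-1/2}\log n+Te^{-cn/T}.$$
This tends to zero because $n\ge T^8$.

**Part 2.** Fix a small $\epsilon>0$. Suppose that, for infinitely many $T$, some outcome in $\Omega_T$ has a time $t$ with $|h_t-h_*|>\epsilon$. Take the first such time, which is a step-up time, and pass to a limit barrier. Put $\varepsilon_j=\eta_j-h_*$. Then $|\varepsilon_j|\le\epsilon$ for $j<0$, and $|\varepsilon_0|\ge\epsilon$.

We first exclude a large jump at $j=0$. By Lemmas B.4 and B.5, the function $\psi(x)=x+\log\{\gamma(x)/I\}$ is concave, with $\psi(0)=0$ and $\psi'(0)=1-1/H>0$. Since $\gamma(x+\epsilon)\le g_0(h_*+x)\le\gamma(x-\epsilon)$, we have
$$\psi(x+\epsilon)-\epsilon\le\log\{e^{h_*+x}g_0(h_*+x)\}\le\psi(x-\epsilon)+\epsilon.$$
Let $C_1=2/\psi'(0)$. For small $\epsilon$, the left side is positive at $x=C_1\epsilon$, so (5) gives $\varepsilon_0\le C_1\epsilon$. By concavity, the right side is negative for all $x\le-C_1\epsilon$, so (4) gives $\varepsilon_0>-C_1\epsilon$. Hence $s=\sup_{j\le0}|\varepsilon_j|$ lies in $[\epsilon,C_1\epsilon]$.

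Equation (4) reads
$$\mathbf E\Big(\inf_{i\ge1}(\Sigma_i+\varepsilon_{j-i}-\varepsilon_j)\Big)_+=Ie^{-\varepsilon_j}.$$
By expansion (13), as $s\to0$,
$$(H-1)\varepsilon_j+\sum_{i\ge1}\lambda_i\varepsilon_{j-i}=o(s)\qquad\text{uniformly in }j\le0.\tag{8}$$
By Lemma B.5, $\chi$ has no zero in the closed unit disc. Wiener's lemma then shows that $1/\chi$ has absolutely summable Taylor coefficients. Convolving (8) with these coefficients gives $s=o(s)$, which is impossible for small $\epsilon$.

Thus $\max_t|h_t-h_*|\le\epsilon$ on $\Omega_T$ for all large $T$. Since $\epsilon$ can be arbitrarily small, SHEREF is steady.

**Part 3.** Here $I\ge3$. It suffices to show that every limit barrier is identically $h_*$.

Since $Z_-\le e^{-Z-1}$ and $\mathbf Ee^{-Z}=1$, we have $\mathbf E[Z_+]\le I+1/e$. The inequality $e^{I-1}>2I+1/e$ then implies $\bar r<e^{I-1}$.

Let $a=\inf_j\eta_j$. It is finite because $g_0$ is finite, and $e^{-a}\le\bar r$ by (6). The function $\gamma$ is 1-Lipschitz with $\gamma(0)=I$. Therefore
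$$g_j(a+I-1)\ge\gamma(I-1)\ge1>e^{-(a+I-1)}.$$
By (5), $d=\sup_j\eta_j-a$ is at most $I-1$. By (4),
$$I-d\le\gamma(d)\le e^{-\eta_j}\le\gamma(-d)\le I+d.$$
Hence $d+\log(I-d)-\log(I+d)\le0$. As a function of $d$, the left side is concave, vanishes at $0$, and is positive at $I-1$. So $d=0$, and $e^{-\eta_j}=I$ for all $j$. ∎

### Proof of Theorem IV.4

Fix $t$, and let $\mathcal N=\{k:\tau_k\ge t\}$. Let $D_{s+1}$ be the set selected at time $s$, and let $R_s$ be its size. The set announced at time $t$ is a union of one part of $D_{s+1}$ for each $s\ge1$ with $t-w<s\le t$. Its FDP is at most the sum of the FDPs of these parts.

Each part is a uniformly random subset of $D_{s+1}$. Given the history before the split, its expected FDP is therefore at most
$$\frac{|D_{s+1}\cap\mathcal N|}{R_s\vee1}\le\frac\alpha{K(s+w-1)}\sum_{k\in D_{s+1}\cap\mathcal N}S_{k,s}\le\frac\alpha{Kt}\sum_{k\in D_{s+1}\cap\mathcal N}S_{k,t}.$$
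Here $S$ is the statistic of Section III, which is frozen after deactivation. The sets $D_{s+1}$ are disjoint. As in [9], the recursion gives $\mathbf E\sum_{k\in\mathcal N}S_{k,t}\le\sum_{s\le t}\mathbf E|A_s|\le Kt$. Thus $\mathrm{FDR}_t\le\alpha$.

For the second claim, use the notation of the proof of Theorem IV.2. By (4),
$$\mathbf E\widetilde Y_j=\mathbf EY_j-e^{-\eta_j}=\mathbf E\widetilde Y_{j-1}+I-e^{-\eta_j}.$$
We know that $\mathbf E\widetilde Y_j\le1$. By (6) and Lemma B.4, $\mathbf E\widetilde Y_j\ge-\log\bar r-1$. Summing over $w$ consecutive indices gives
$$\Big|\sum_{j=1-w}^0e^{-\eta_j}-wI\Big|\le2+\log\bar r$$
for every limit barrier. Since $|\widetilde R_t-w^{-1}\sum_{t-w<s\le t}R_s|\le w$, the claim follows. ∎

## Appendix B. Supporting Lemmas

Let $W_a$ be the log Shiryaev–Roberts statistic of one sensor after $a$ observations. We set $W_a=-\infty$ for $a\le0$, and may write
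$$W_a=Z_a-2I\,1_{(a\le\ell)}+\log(1+e^{W_{a-1}}).$$
For $a\ge1$, it follows that
$$W_a\ge\Sigma_a-2I\ell,\qquad W_{a+i}-W_a\ge\Sigma_{a+i}-\Sigma_a-2I\ell.\tag{9}$$
Put $\rho=\mathbf Ee^{-Z/2}=e^{-I/4}$. For every finite stopping time $\nu\ge1$, Markov's inequality gives
$$P(W_a\le y)\le Ce^{y/2}\rho^a,\qquad P(W_{\nu+i}-W_\nu\le y)\le Ce^{y/2}\rho^i.\tag{10}$$
Applying (9) at the first passage above $b+x$ gives, for every $b$, the stochastic domination
$$\#\{a:W_{a-1}<b+y,\ W_a\ge b+x\}\ \le_{\rm st}\ 1+\#\{i\ge0:\Sigma_i<y-x+2I\ell\}.\tag{11}$$
The right side has mean at most $C\{1+(y-x)_+\}$.

In the same way, the occupation measure $\sum_aP(W_a\in\cdot)$ gives bounded mass to unit intervals. It is the convolution of the law of $Z$ with $\xi=\sum_aP(W_a-Z_a\in\cdot)$, so $\xi$ also gives bounded mass to unit intervals. Consequently, convolving the law of $Z$ with any measure dominated by $\xi$ produces a density that is bounded by $C$, together with its derivative.

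**Lemma B.1.** *There is a constant $C_0$ such that, on $\Omega_T$, the realized barrier satisfies $h_t\ge-C_0$ for all $t$.*

*Proof.* For $y\ge h_*$, let $\mathbf h^y$ be the realized barrier with $h_{t-1}$ replaced by $h_{t-1}\wedge y$. Then
$$0\le G_t(x;\mathbf h)-G_t(x;\mathbf h^y)\le e^{-y}.\tag{12}$$
Indeed, the difference vanishes unless $y<h_{t-1}$. In that case $t-1$ is a step-up time, and the difference is at most $G_{t-1}(y;\mathbf h)<e^{-y}$ by (3).

There is one cohort of each age, so (11) gives $\bar G_t(x;\mathbf h^y)\le C\{1+(y-x)_+\}$. At a step-up time with $r_t>0$, take $y=h_*$ and $x=-\log r_t$. We obtain $r_t\le C\{1+(\log r_t)_+\}$, so $r_t$ is bounded. ∎

**Lemma B.2.** *Let $t=t_T\in[\sqrt T,T]$. Let $\mathbf h=\mathbf h^{(T)}$ be nonrandom barriers bounded below by $-C_0$, with $h_{t-i}\to\eta_{-i}$ for each $i\ge1$ and $\eta_{-1}<\infty$. Then, locally uniformly in $x$,*
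$$\bar G_t(x;\mathbf h)\to\mathbf E\Big(\inf_{i\ge1}(\eta_{-i}+\Sigma_i)-x\Big)_+.$$

*Proof.* We have
$$\bar G_t(x;\mathbf h)=I\,\mathbf E\#\{a\le t:W_a\ge b_t+x,\ W_{a-i}<b_{t-i}+h_{t-i}\text{ for }1\le i<a\}.$$
Fix $J\ge1$ and $y>\eta_{-1}$. Let $M_J$ be the same count, taken over all $a\ge1$ and with only the constraints $i\le J$. For large $T$, every age counted in $M_J$ has $W_{a-1}<b_t+y$.

By (10), ages $a>t/2$ contribute at most $Ce^{b_t/2}\rho^{t/2}=o(1)$ in expectation. An age $a\le t/2$ that violates a dropped constraint comes more than $J$ steps after the first passage above $b_t-\log2-C_0$. By (10), such ages contribute at most $C\rho^J$. Thus
$$|\bar G_t(x;\mathbf h)-I\,\mathbf EM_J|\le C\rho^J+o(1).$$

Since $\sum_{a\ge1}e^{-W_a}<\infty$, the difference $W_a-\Sigma_a$ converges almost surely. Given $\delta\in(0,1)$, choose $a_0$ such that, with probability at least $1-\delta$, the random walk $W_a'=W_{a_0}+\Sigma_a-\Sigma_{a_0}$ is within $\delta$ of $W_a$ for all $a\ge a_0$. Put $\eta^+_{-i}=\eta_{-i}+2\delta$ and $\eta^-_{-i}=(\eta_{-i}\wedge\delta^{-1})-2\delta$, and define
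$$M^\pm=\#\{a>a_0+J:W_a'\ge b_t+x\mp2\delta,\ W'_{a-i}<b_t+\eta^\pm_{-i}\text{ for }1\le i\le J\}.$$
For large $T$, we have $M^-\le M_J\le M^+$ with probability at least $1-2\delta$. By (11) and its analogue for $W'$, these counts are uniformly integrable over $T$ and $\delta$.

For each age counted in $M^\pm$, condition on the last $J$ increments, and denote their partial sums in reverse order by $\Sigma_1',\dots,\Sigma_J'$. The constraints then say that $W'_{a-J}-b_t$ lies in a fixed interval of length
$$\Big(\min_{i\le J}(\eta^\pm_{-i}+\Sigma_i')-x\pm2\delta\Big)_+.$$
By Blackwell's theorem [16, Ch. XI], the expected number of visits of the walk to an interval moving to $+\infty$ tends to its length divided by $I$. This expected number is always at most $C(1+\text{length})$. By dominated convergence, $I\,\mathbf EM^\pm$ tends to the expectation of the displayed length.

Let $\delta\to0$ and then $J\to\infty$. The convergence is locally uniform because the functions are monotone and the limit is continuous. ∎

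**Lemma B.3.** *For every limit barrier, $g_j$ is finite, $r_{t+j}\to e^{-\eta_j}$, and (4) and (5) hold.*

*Proof.* Let $g_j^y$ be $g_j$ with $\eta_{j-1}$ replaced by $\eta_{j-1}\wedge y$. By (12) and Lemma B.2, all limit points of $G_{t+j}(x;\mathbf h)$ lie in $[g_j^y(x),g_j^y(x)+e^{-y}]$. As $y\to\infty$, $g_j^y$ increases to $g_j$. Hence $g_j$ is finite, and $G_{t+j}(\cdot;\mathbf h)\to g_j$ locally uniformly.

At step-up times, pass to the limit in (3). At a warm-up time, $\eta_i=h_*$ for all $i\le j$. Then $r_{t+j}\to g_j(h_*)=\gamma(0)=I=e^{-h_*}$, by Lemma B.4. ∎

**Lemma B.4.** *We have $\mathbf E[Y_-]\le1$, $\gamma(0)=I$ and $-\gamma'(0)=P(Y>0)=I/H$. The function $\gamma$ is log-concave. As $\|v\|_\infty\to0$,*
$$\mathbf E\Big(\inf_{i\ge1}(\Sigma_i+v_i)\Big)_+=I+\frac IH\sum_{i\ge1}\lambda_iv_i+o(\|v\|_\infty).\tag{13}$$

*Proof.* Ville's inequality for the martingale $e^{-\Sigma_i}$ gives $P(Y\le-x)\le e^{-x}$, so $\mathbf E[Y_-]\le1$. The variable $Y$ has the law of $Z-Y_-$, with independent terms. Thus it has a continuous law, and taking expectations gives $\mathbf E[Y_+]=I$.

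Reversing the first $i$ increments shows that $(\Sigma_k)_{k\ge0}$ attains its minimum at $i$ with probability $P(\sigma>i)P(Y>0)$. Summing over $i\ge0$ gives $P(Y>0)=1/\mathbf E\sigma$, which equals $I/H$ by Wald's identity. The same reversal gives $P(Y=\Sigma_i>0)=\lambda_iP(Y>0)$.

Almost surely, $Y\ne0$, and $Y$ is attained at a unique index $i^*$ and separated from the other values of the walk. Hence the perturbation $v$ changes $Y_+$ by exactly $v_{i^*}1_{(Y>0)}$, except on an event whose probability tends to zero with $\|v\|_\infty$. The change never exceeds $\|v\|_\infty$. This proves (13).

Marginals of log-concave functions are log-concave [18]. So $P(\Sigma_1>y,\dots,\Sigma_J>y)$ is log-concave in $y$. The same then holds for its limit $P(Y>y)$, and for $\gamma(x)=\int_x^\infty P(Y>y)\,dy$. ∎

**Lemma B.5.** *The equation $\Gamma(\mu)=1$ has a unique root $\mu_*$. If $\mu<\mu_*$, then $\chi$ has a zero in $(-1,1)$. If $\mu>\mu_*$, then $H>1$ and $\chi$ has no zero in the closed unit disc.*

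*Proof.* Put $u=\mu/2$ and $a_i=P(\Sigma_i\le0)=\Phi(-u\sqrt i)$, and let $\varphi=\Phi'$. Then
$$\frac{d\log\Gamma}{du}=\frac1u-\sum_{i\ \rm odd}\frac{\varphi(u\sqrt i)}{\sqrt i}>\frac1u-\int_0^\infty\frac{\varphi(u\sqrt x)}{\sqrt x}\,dx=0.$$
Clearly $\Gamma(2)>1$. The bound $a_i\le e^{-iu^2/2}/2$ gives $\Gamma\le u\{\coth(u^2/4)\}^{1/4}$, which tends to zero with $u$. So the root exists and is unique.

Let $F(z)=1-\mathbf Ez^\sigma$, so that $\chi=H-F$. The Sparre Andersen identity [16, Ch. XII] states that $F(z)=\exp\{-\sum_iz^iP(\Sigma_i>0)/i\}$ for $|z|<1$. Hence, on the closed disc,
$$F(z)=(1-z)\exp\Big(\sum_{i\ge1}\frac{a_iz^i}i\Big).$$
It follows that $H=I\,\mathbf E\sigma=I\exp(\sum_ia_i/i)$, and that
$$H/F(-1)=\Gamma(\mu)^2.$$
If $\mu<\mu_*$, then $F(1)=0<H<F(-1)$, so $\chi$ vanishes somewhere in $(-1,1)$.

Craig's formula [19] is $\Phi(-x)=\pi^{-1}\int_0^{\pi/2}\exp\{-x^2/(2\sin^2\phi)\}\,d\phi$ for $x\ge0$. It shows that $a_i=\int v^i\,\zeta(dv)$ for a measure $\zeta$ of mass $1/2$ on $(0,e^{-u^2/2}]$. Therefore
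$$F(z)=(1-z)\exp\Big\{-\int\log(1-zv)\,\zeta(dv)\Big\}.$$
If $|z|\le1$ and $\operatorname{Im}z>0$, then $-\pi/2<\arg(1-z)<\arg(1-zv)<0$. Hence $\arg F(z)\in(-\pi/2,0)$. By conjugation, $F$ takes real values in the disc only at real $z$.

On $[-1,1)$ we have $v/(1-zv)\le1/(1-z)$, so $(\log F)'<0$. If $\mu>\mu_*$, then $H>F(-1)=\max_{[-1,1]}F\ge F(0)=1$. Both remaining claims follow. ∎

**Lemma B.6.** *Let $\bar Q_t(\mathbf h)=\bar G_t(h_t;\mathbf h)$ and $\delta>0$. The following holds for all sufficiently small $\epsilon$ and large $T$. Suppose that $T/2\le t_0\le t\le T$, that $\mathbf h\ge-C_0$, and that $|h_u-h_*|\le\epsilon$ for $t_0-1/\epsilon\le u\le t$. Then*
$$\Big|\frac{\partial\bar Q_t}{\partial h_t}+\frac IH\Big|+\sum_{i=1}^{t-t_0}\Big|\frac{\partial\bar Q_t}{\partial h_{t-i}}-\frac IH\lambda_i\Big|\le\delta.$$

*Proof.* It suffices to show that the left side tends to zero along any sequence with $\epsilon\to0$ and $T\to\infty$.

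For a sensor of age $a$ at time $u$, let $q_{u,a}$ be the density of its position on the event that it has not reached the barrier earlier. Put $q_u=I\sum_aq_{u,a}=-\partial_x\bar G_u$. By the Markov property, for $t_0\le u<t$,
$$\frac{\partial\bar Q_t}{\partial h_t}=-q_t(h_t),\qquad\frac{\partial\bar Q_t}{\partial h_u}=I\sum_aq_{u,a}(h_u)\,\lambda^a_{u,t}.$$
Here $\lambda^a_{u,t}$ is the probability that a sensor of age $a$, placed at $h_u$ at time $u$, next reaches the barrier at time $t$.

By Lemma B.2, $\bar G_u(h_*+x;\mathbf h)\to\gamma(x)$ along any choice of $u\in[t_0,t]$. By the remarks preceding Lemma B.1, $q_u$ and $q_u'$ are uniformly bounded. So the first derivatives converge too, and $q_u(h_u)\to-\gamma'(0)=I/H$ uniformly in $u$.

For each $a\le\ell$, we have $q_{u,a}(h_u)\to0$ because $b_u\to\infty$. For $a>\ell$, the probability $\lambda^a_{t-i,t}$ does not depend on $a$. It tends to $\lambda_i$ for fixed $i$, since the next $i$ increments of the position converge to those of $\Sigma$ and the barrier becomes constant. Finally, $b_t-b_u\le\log2$, so (9) gives $\lambda^a_{u,t}\le C\rho^{t-u}$. Dominated convergence completes the proof. ∎

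**Lemma B.7.** *Suppose $\chi(z_0)=0$ for some $z_0\in(-1,1)$. There are $\omega>0$, $\varrho\in(0,1)$ and $C$ with the following property. Let $m\ge1$, $\beta\ge0$, $\theta\in\mathbb R$ and $d_0,\dots,d_m\in[-1,1]$ satisfy*
$$\Big|(H-1)d_j+\sum_{i=1}^j\lambda_id_{j-i}-\theta\big(1_{(j=0)}-1_{(j=1)}\big)\Big|\le\omega\max_{i\le j}|d_i|+\beta$$
*for $0\le j\le m$. Then $|\theta|\le C(\beta+\varrho^m)$.*

*Proof.* Choose $\varrho\in(|z_0|,1)$ such that $\chi$ has no zero on the circle $|z|=\varrho$. For a power series $v$, put $\|v\|=\sup_j\varrho^j|v_j|$. Let $d(z)=\sum_{j\le m}d_jz^j$, and define the series $y$ by
$$\chi(z)d(z)=\theta(1-z)+y(z).$$
The hypothesis bounds $y_j$ for $j\le m$, and $|y_j|\le1$ for $j>m$. Hence
$$\|y\|\le\omega\|d\|+\beta+\varrho^m.$$
Setting $z=z_0$ gives $|\theta|\le C\|y\|$. The Laurent series of $1/\chi$ converges absolutely on $|z|=\varrho$, so $\|d\|\le C(|\theta|+\|y\|)\le C'\|y\|$, where $C'$ does not depend on $\omega$. With $\omega=1/(2C')$ we obtain $\|y\|\le2(\beta+\varrho^m)$, and the lemma follows. ∎
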